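# TOTAL LEAST SQUARES WITH BOUNDED NOISE: THE CHEBYSHEV CENTER OF THE FEASIBLE DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a solvable linear system is observed after a perturbation of bounded Frobenius norm. Beck and Eldar determined the Chebyshev center of the feasible solutions. We ask for the Chebyshev center of the feasible *systems*, or more generally of the matrices of rank at most $k$ in a Frobenius ball around data of higher rank. Although this set is nonconvex, we find its center exactly, in both the real and complex domains, for every noise bound above the smallest feasible one. The center is a firm thresholding of the singular values, with thresholds given by one monotone scalar equation; beyond an explicit noise level it is the data matrix itself. It is never the total least-squares (TLS) approximation. Under the usual genericity condition, however, the best worst-case *solvable* system has the TLS vector as its solution for all of these noise bounds. We also show that, under a definiteness condition, a semidefinite program gives the exact Chebyshev center of a set defined by a rank bound and one real or two complex quadratic matrix constraints. This extends the Beck–Eldar theorem to rank-constrained problems and covers, in the complex domain, regularized TLS and regularized reduced-rank regression.

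**Key words.** Chebyshev center, total least squares, rank constraint, singular value shrinkage, bounded error estimation

**AMS subject classifications.** 15A18, 65F20, 90C22, 90C26

## 1. Introduction.

When both sides of an overdetermined system $Az\approx b$ come from measurements, a standard model is

$$(A+\Delta)z=b+w,\qquad \|(\Delta,w)\|^2\le\rho. \tag{1}$$

Here $A\in\mathbb F^{m\times n}$ and $b\in\mathbb F^m$ are observed, $\Delta$, $w$, and $z$ are unknown, $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $\|\cdot\|$ is the Frobenius norm. The total least-squares (TLS) method [12] replaces $C=(A,b)$ by the nearest solvable system and solves it. It therefore produces two estimates: a vector $\hat z_{\rm TLS}$, and a matrix that estimates the noise-free data $(A+\Delta,b+w)$.

Beck and Eldar [4] examined the first of these from a worst-case viewpoint. For $\rho<\lambda_{\min}(A^*A)$, they showed that the center of the smallest ball containing all feasible $z$, the *Chebyshev center*, is $(A^*A-\rho I)^{-1}A^*b$. This recovers $\hat z_{\rm TLS}$ at the smallest feasible value of $\rho$, where only one vector is feasible.

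We ask the corresponding question about the second estimate. *What is the best worst-case estimate of the noise-free data, and how is it related to TLS?*

### 1.1. The feasible data set.

Let $C\in\mathbb F^{m\times q}$ and $1\le k<q\le m$. We define the feasible data set (FDS) by

$$\mathrm{FDS}=\{X\in\mathbb F^{m\times q}:\ \operatorname{rank}X\le k,\ \|X-C\|^2\le\rho\}. \tag{2}$$

Model (1) corresponds to $k=n$ and $q=n+1$ (see Remark 2.1). Larger $q$ covers several right-hand sides, as well as low-rank denoising in general. Our problem is

$$\min_{Y\in\mathbb F^{m\times q}}e(Y),\qquad e(Y)=\max_{X\in\mathrm{FDS}}\|X-Y\|^2. \tag{3}$$

As in [4], the inner problem maximizes a convex function. In addition, its feasible set is nonconvex and has empty interior.

Exact Chebyshev centers are known for two complex quadratic constraints [4], for two real constraints given by orthogonal projectors [8], for intersections of few balls [22], and for sets described by a quadratic matrix inequality [20]. A relaxation for many ellipsoids is studied in [7]. None of these results allows a rank constraint. The optimal singular value shrinkers of Gavish and Donoho [10] do concern low-rank matrices, but they assume random noise and dimensions tending to infinity. To our knowledge, problem (3) has not been considered.

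Its solution involves the *firm thresholding* function of Gao and Bruce [9]. For $0\le\tau<t$, this is

$$\psi_{\tau,t}(\sigma)=\begin{cases}0,&0\le\sigma\le\tau,\\ t(\sigma-\tau)/(t-\tau),&\tau\le\sigma\le t,\\ \sigma,&\sigma\ge t.\end{cases} \tag{4}$$

Piecewise linear maps of this kind also arise as proximal operators in convex relaxations of low-rank approximation [1, 13, 16]. We show that (4) solves a minimax estimation problem exactly, with thresholds determined by the data and the noise bound.

### 1.2. Paper layout and main results.

Section 2 collects the classical facts that we use. Section 3 treats a rank bound combined with one real or two complex quadratic matrix constraints. Under a definiteness condition, we prove that a semidefinite program (SDP) gives the exact Chebyshev center. The center found in [4, Theorem 3.1] is the case of a single column.

Section 4 solves (3) over both fields when $\operatorname{rank}C>k$ and $\rho$ exceeds its smallest feasible value. The center is obtained by applying (4) to the singular values of $C$, and its rank is larger than $k$ (Theorem 4.1). We then minimize $e$ over matrices of rank at most $k$. If the $k$th and $(k+1)$st singular values of $C$ differ, this nonconvex problem has a unique solution. It differs from the TLS approximation but has the same null space (Theorem 4.3). Thus the TLS vector has a minimax property at all these noise levels.

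Section 5 gives examples, and section 6 adds regularization constraints.

### 1.3. Notation.

We write $\langle X,Y\rangle=\Re\operatorname{tr}(X^*Y)$ and $a_+=\max\{a,0\}$. The singular values of $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, and $\|X\|_{(j)}^2=\sum_{i\le j}\sigma_i(X)^2$. The pseudoinverse of $X$ is $X^\dagger$, and $\mathcal P_k$ is the set of $q\times q$ orthogonal projectors of rank $k$. We fix a thin singular value decomposition (SVD)

$$C=U\operatorname{diag}(\sigma)V^*=\sum_{i=1}^q\sigma_iu_iv_i^*.$$

The TLS approximation is $C_k=\sum_{i\le k}\sigma_iu_iv_i^*$. The smallest $\rho$ for which the FDS is nonempty is $\rho_0=\sum_{i>k}\sigma_i^2$.

## 2. Singular values and enclosing balls: A review.

The first lemma consists of the theorems of Eckart–Young, Mirsky, and Horn.

**Lemma 2.1** (see [15, Chapter 3] and [14]). *Let $G,H\in\mathbb F^{m\times q}$.*

(i) *The minimum of $\|X\|^2-2\langle G,X\rangle$ over $\operatorname{rank}X\le k$ is $-\|G\|_{(k)}^2$.*

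(ii) *If $\phi$ is convex and nondecreasing on $[0,\infty)$, then*

$$\sum_i\phi(|\sigma_i(G)-\sigma_i(H)|)\le\sum_i\phi(\sigma_i(G-H)).$$

*In particular, $\langle G,H\rangle\le\sum_i\sigma_i(G)\sigma_i(H)$.*

(iii) *Every $p\in[0,1]^q$ with $\sum_ip_i=k$ is the diagonal of a real matrix in $\mathcal P_k$.*

We also use the elementary bound

$$\|G\|_{(j)}^2\le j\theta^2+\sum_i\big(\sigma_i(G)^2-\theta^2\big)_+,\qquad\theta\ge0, \tag{5}$$

which is an equality for $\theta=\sigma_j(G)$. Chebyshev centers will be identified by the following standard test.

**Lemma 2.2.** *Suppose that $\|X-\hat X\|\le r$ for all $X$ in a set $\Omega$, and that $\hat X$ is a convex combination of points of $\Omega$ at distance exactly $r$ from $\hat X$. Then $\hat X$ is the unique Chebyshev center of $\Omega$, and $r$ is its radius.*

*Proof.* If $\hat X=\sum_j\mu_jX_j$ is the combination, then $\sum_j\mu_j\|X_j-Y\|^2=r^2+\|\hat X-Y\|^2$ for every $Y$. ∎

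*Remark* 2.1. Let $k=n$ and $\rho>\rho_0$. The FDS is then the closure of the set of matrices $(A+\Delta,b+w)$ allowed by (1), so both sets give the same function $e$. Indeed, solvable systems are dense among matrices of rank at most $n$. It remains to see that a point $X$ of the FDS with $\|X-C\|^2=\rho$ cannot locally minimize the distance to $C$ among such matrices. If it did, and $P\in\mathcal P_k$ satisfied $XP=X$, then $X=CP$ and $P$ would locally maximize $\operatorname{tr}(C^*CP)$. Local maximizers of this block Rayleigh quotient are global, which would give $\rho=\rho_0$.

## 3. The rank-constrained Chebyshev center.

In this section $m$ is arbitrary and $1\le k\le q$. A matrix has rank at most $k$ precisely when it is the first component of a pair in

$$\mathcal V=\{(X,P):\ X\in\mathbb F^{m\times q},\ P\in\mathcal P_k,\ XP=X\}.$$

For Hermitian $A_i,D_i$ and real $c_i$, let

$$f_i(X,P)=\operatorname{tr}(X^*A_iX)+2\langle B_i,X\rangle+\operatorname{tr}(D_iP)+c_i,\qquad i=1,\dots,\ell.$$

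Call a pair in $\mathcal V$ *feasible* if every $f_i(X,P)\le0$, and *strictly feasible* if all these inequalities are strict. Let $\Omega$ be the set of first components of feasible pairs. We assume that

$$\Omega\ne\emptyset\quad\text{and}\quad\sum_i\gamma_iA_i\succ0\ \text{ for some }\gamma_1,\dots,\gamma_\ell\ge0. \tag{6}$$

The *lift* of a pair in $\mathcal V$ is

$$T(X,P)=\begin{pmatrix}X\\P\end{pmatrix}\begin{pmatrix}X\\P\end{pmatrix}^*=\begin{pmatrix}XX^*&X\\X^*&P\end{pmatrix}.$$

It belongs to the convex set

$$\mathcal T=\left\{T=\begin{pmatrix}S&X\\X^*&P\end{pmatrix}\succeq0:\ P\preceq I,\ \operatorname{tr}P=k\right\},$$

which is the matrix perspective relaxation of Bertsimas, Cory-Wright, and Pauphilet [6]. Lifts of feasible pairs belong to

$$\mathcal K=\{T\in\mathcal T:\ \operatorname{tr}(A_iS)+2\langle B_i,X\rangle+\operatorname{tr}(D_iP)+c_i\le0,\ i=1,\dots,\ell\}.$$

We show that with few constraints this relaxation loses nothing. Results of this type without a rank bound appear in [2, 3], and for projectors alone in [17, 21]. The proof uses Pataki's perturbation method [18]. Li and Xie [17] give the general principle that such exactness is governed by the low-dimensional faces of the relaxed domain.

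**Theorem 3.1.** *Assume (6), and let $\ell=1$ if $\mathbb F=\mathbb R$ and $\ell\le2$ if $\mathbb F=\mathbb C$. Then $\mathcal K$ is compact and equals the convex hull of the lifts of feasible pairs.*

*Proof.* For $T\in\mathcal T$, the inequality $P\preceq I$ implies $S\succeq XX^*$, so $\|X\|^2\le\operatorname{tr}S$. Summing the constraints with weights $\gamma_i$ gives $\operatorname{tr}S\le a\sqrt{\operatorname{tr}S}+a'$ on $\mathcal K$ for some constants $a,a'$. Hence $\mathcal K$ is compact, and it suffices to prove that each extreme point $T$ is a lift.

Since $T\succeq0$, we have $X=WP$ with $W=XP^\dagger$, and $R=S-WPW^*\succeq0$. Thus

$$T=Q\begin{pmatrix}R&0\\0&P\end{pmatrix}Q^*,\qquad Q=\begin{pmatrix}I&W\\0&I\end{pmatrix}. \tag{7}$$

The map $E\mapsto QEQ^*$ is injective and preserves the lower right block.

Suppose first that $P$ is not a projector. Its trace is an integer, so it has at least two eigenvalues in $(0,1)$. Let the columns of $N\in\mathbb F^{q\times2}$ be corresponding orthonormal eigenvectors, and consider

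$$E=\begin{pmatrix}0&0\\0&NHN^*\end{pmatrix},\qquad H=H^*,\quad\operatorname{tr}H=0.$$

Suppose next that $R\ne0$. Choose nonzero vectors $u$ and $v$ in the ranges of $R$ and $P$, and consider

$$E=\begin{pmatrix}\xi uu^*&\zeta uv^*\\\bar\zeta vu^*&0\end{pmatrix},\qquad\xi\in\mathbb R,\quad\zeta\in\mathbb F.$$

In either case the range of $E$ lies in that of $\operatorname{diag}(R,P)$, and a small multiple of $E$ preserves the conditions on $P$. Therefore $T\pm\epsilon QEQ^*\in\mathcal T$ for small $\epsilon$.

Each family has real dimension two over $\mathbb R$ and three over $\mathbb C$, which exceeds $\ell$. Some nonzero $E$ in the family thus leaves all $\ell$ constraint values unchanged, contradicting extremality. We conclude that $P\in\mathcal P_k$ and $R=0$. Then $XP=X$ and $S=XX^*$. ∎

**Theorem 3.2.** *In the setting of Theorem 3.1, let $\hat T$, with blocks $\hat S,\hat X,\hat P$, solve the convex problem*

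$$\max\{\operatorname{tr}S-\|X\|^2:\ T\in\mathcal K\}. \tag{8}$$

*Then $\hat X$ is the Chebyshev center of $\Omega$, and the optimal value is the squared radius.*

*If there is a strictly feasible pair, then there are $\alpha_i\ge0$ such that $A_\alpha=\sum_i\alpha_iA_i\succeq I$ and, with $B_\alpha=\sum_i\alpha_iB_i$,*

$$\hat Xv=-p\,\big(A_\alpha-(1-p)I\big)^{-1}B_\alpha v\quad\text{whenever }\hat Pv=pv,\ p>0. \tag{9}$$

*On the null space of $\hat P$, the matrix $\hat X$ vanishes.*

*Proof.* Let $r^2$ be the optimal value. By first-order optimality, $\hat T$ also maximizes the affine function

$$T\mapsto\operatorname{tr}S-2\langle\hat X,X\rangle+\|\hat X\|^2$$

over $\mathcal K$. This function equals $r^2$ at $\hat T$ and $\|X-\hat X\|^2$ at a lift. Hence $\|X-\hat X\|\le r$ on $\Omega$. By Theorem 3.1, $\hat T$ is a convex combination of lifts of feasible pairs, and those with positive weight must attain $r^2$. Lemma 2.2 proves the first claim.

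Under strict feasibility there are multipliers $\alpha_i\ge0$ [19, section 28] for which $\hat T$ minimizes

$$\operatorname{tr}((A_\alpha-I)S)+\|X\|^2+2\langle B_\alpha,X\rangle+\sum_i\alpha_i\operatorname{tr}(D_iP)$$

over $\mathcal T$. Any positive semidefinite matrix may be added to $S$, so $A_\alpha\succeq I$. Differentiating with respect to $W$ in (7), with $R$ and $P$ fixed, gives

$$(A_\alpha-I)\hat X+\hat X\hat P+B_\alpha\hat P=0.$$

This yields (9). The last claim follows from $\hat X=W\hat P$. ∎

Problem (8) becomes an SDP after $\|X\|^2$ is bounded by an extra variable.

*Remark* 3.1. For any $\ell$ and either field, the proof shows that the ball obtained from (8) contains $\Omega$. The limits on $\ell$ are needed for minimality, even when $m=q=k=1$. The two real constraints $x^2\pm2x\le3$ give $\Omega=[-1,1]$, whereas (8) has value $3$. The three complex constraints $|x|^2+2\Re(\omega x)\le3$, where $\omega^3=1$, also give the value $3$, although $|x|^2<3$ throughout $\Omega$.

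## 4. The firm thresholding estimator.

The FDS has a single quadratic constraint, so Theorem 3.2 applies over both fields. In this case the SDP can be replaced by one SVD and a scalar equation.

### 4.1. Definition and form.

If $\sigma_{k+1}=0$, then $C\pm\sqrt\rho\,u_1v_1^*$ are feasible and the center is $C$. We therefore assume $\sigma_{k+1}>0$.

Put $\bar s=\sum_{i>k}\sigma_i$. For $s\in(0,\bar s]$, the equations

$$\sum_{i\le k}(t-\sigma_i)_+=s=\sum_{i>k}(\sigma_i-\tau)_+ \tag{10}$$

determine $t>\sigma_k$ and $\tau\in[0,\sigma_{k+1})$ as continuous functions of $s$. In words, an amount $s$ is cut from the top of the trailing singular values and used to fill the leading ones up to the level $t$. Define

$$h(s)=\rho_0+2ts-\frac{t+\tau}{t-\tau}\sum_{i\le k}(t-\sigma_i)_+^2-\frac{2t}{t-\tau}\sum_{i>k}(\sigma_i-\tau)_+^2, \tag{11}$$

and let $\rho_1=h(\bar s)$.

**Theorem 4.1.** *Let $\mathbb F=\mathbb R$ or $\mathbb C$, and suppose that $\sigma_{k+1}>0$. Then $h$ is a strictly increasing bijection from $(0,\bar s]$ onto $(\rho_0,\rho_1]$.*

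(i) *If $\rho=h(s)$, then the Chebyshev center of the FDS is*

$$\hat X=\sum_{i=1}^q\psi_{\tau,t}(\sigma_i)\,u_iv_i^*, \tag{12}$$

*with $\tau,t$ given by (10). The squared radius is $\rho-\|C-\hat X\|^2$.*

(ii) *If $\rho\ge\rho_1$, then the center is $C$ and the squared radius is $\rho$.*

The proof averages sign changes of a projector with prescribed diagonal. This device is used in [5] to construct unbiased random low-rank approximations, which correspond to the endpoint $s=\bar s$.

*Proof.* Fix $s\in(0,\bar s]$, set $\rho=h(s)$, and define $\hat X$ by (12). Let

$$p_i=\min\Big\{1,\frac{(\sigma_i-\tau)_+}{t-\tau}\Big\},\qquad y_i=\max\{\sigma_i,t\},$$

so that $\psi_{\tau,t}(\sigma_i)=p_iy_i$. We have

$$1-p_i=\frac{(t-\sigma_i)_+}{t-\tau}\quad(i\le k),\qquad p_i=\frac{(\sigma_i-\tau)_+}{t-\tau}\quad(i>k). \tag{13}$$

By (10), $\sum_ip_i=k$. Also, $y_i=t$ whenever $i>k$ or $p_i<1$. Consequently,

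$$\sum_ip_iy_i^2=\sum_{i\le k}y_i^2,\qquad\sum_ip_iy_i=\sum_{i\le k}y_i=s+\sum_{i\le k}\sigma_i. \tag{14}$$

*Points on the sphere.* By Lemma 2.1(iii), some real $P\in\mathcal P_k$ has diagonal $p$. For each diagonal matrix $J$ with entries $\pm1$, put

$$X_J=U\operatorname{diag}(y)\,JPJ\,V^*.$$

These matrices have rank $k$, and their average is $\hat X$. Each satisfies

$$\|X_J\|^2=\sum_ip_iy_i^2,\qquad u_i^*X_Jv_i=p_iy_i.$$

It follows that

$$\|X_J-C\|^2=\sum_i\big[(1-p_i)\sigma_i^2+p_i(y_i-\sigma_i)^2\big]. \tag{15}$$

Write $a_i=(t-\sigma_i)_+$ for $i\le k$ and $a_i=(\sigma_i-\tau)_+$ for $i>k$. By (13), the terms of (15) in these two ranges are, respectively,

$$\frac{t^2a_i-(t+\tau)a_i^2}{t-\tau}\qquad\text{and}\qquad\sigma_i^2+\frac{(t^2-2t\tau)a_i-2ta_i^2}{t-\tau}.$$

Their sum is $h(s)$, so $X_J\in\mathrm{FDS}$. Since $X_J-\hat X$ is orthogonal to every $u_iv_i^*$,

$$\|X_J-\hat X\|^2=\rho-\|C-\hat X\|^2=:r^2.$$

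*The enclosing ball.* Let $\alpha=t/(t-\tau)\ge1$. We claim that

$$\|X-\hat X\|^2\le r^2+\alpha\big(\|X-C\|^2-\rho\big)\quad\text{whenever }\operatorname{rank}X\le k. \tag{16}$$

If $s=\bar s$, then $\tau=0$, $\alpha=1$, and $\hat X=C$, so (16) is an identity. Otherwise $\alpha>1$. With $G=(\alpha C-\hat X)/(\alpha-1)$,

$$\alpha\|X-C\|^2-\|X-\hat X\|^2=(\alpha-1)\big(\|X\|^2-2\langle G,X\rangle\big)+\text{const}. \tag{17}$$

Here $G=\sum_ig_iu_iv_i^*$, where $g_i=y_i$ if $\sigma_i\ge\tau$ and $g_i=t\sigma_i/\tau<t$ otherwise. In the latter case $p_i=0$. Hence, by (14),

$$\|X_J\|^2-2\langle G,X_J\rangle=-\sum_ip_iy_i^2=-\|G\|_{(k)}^2.$$

By Lemma 2.1(i), $X_J$ minimizes (17) over matrices of rank at most $k$. The minimum is $\alpha\rho-r^2$, which proves (16). Lemma 2.2 now gives (i).

*Monotonicity.* If $h(s)=h(s')$, then uniqueness of the center shows that $s$ and $s'$ give the same matrix (12). By (14), the sum of its singular values determines $s$. Thus the continuous function $h$ is injective. Moreover, (15) and (11) give $\rho_0\le h(s)\le\rho_0+2ts$, so $h(s)\to\rho_0$ as $s\downarrow0$. It follows that $h$ is strictly increasing with the stated range.

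*Large noise bounds.* Let $\rho>\rho_1$. The matrices $X_J$ for $s=\bar s$ average to $C$ and lie inside the sphere $\|X-C\|^2=\rho$. Each lies between two of its own real multiples on that sphere, and these multiples are feasible. Lemma 2.2 gives (ii). ∎

**Corollary 4.2.** *Suppose that $\sigma_{k+1}>0$ and $\rho>\rho_0$. Then the center $\hat X$ has rank greater than $k$, and*

$$\|\hat X-X\|^2\le\|C-X\|^2-\|C-\hat X\|^2\quad\text{for every }X\in\mathrm{FDS}.$$

*Proof.* Both claims are clear if $\hat X=C$. Otherwise the first follows from $\tau<\sigma_{k+1}$, and the second follows from (16) because $\alpha\ge1$. ∎

Thus, however loose the noise bound is, the center is never farther from the true matrix than the data are. The TLS approximation lacks this property, as section 5 shows.

**Algorithm FT.**
**Input:** $C$, $k$, and $\rho$, with $\sigma_{k+1}>0$ and $\rho>\rho_0$.
**Output:** The Chebyshev center of the FDS.

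1. Compute the SVD of $C$.
2. If $\rho\ge h(\bar s)$, return $C$.
3. Solve $h(s)=\rho$ by bisection on $(0,\bar s)$.
4. Return the matrix (12).

Each bisection step requires $O(q)$ operations.

### 4.2. The case of a solvable estimate.

By Corollary 4.2, the center is not a solvable system. If the estimate is to be used to compute $z$, it is natural to consider

$$\min\{e(Y):\ \operatorname{rank}Y\le k\}. \tag{18}$$

Now both the inner and the outer problems are nonconvex. In particular, averaging over symmetries need not preserve the rank bound, so it cannot be used to diagonalize a solution. The answer is expressed through the function

$$\Lambda(\alpha,\tau)=\alpha(\rho-\rho_0)+\frac{\alpha}{\alpha-1}\sum_{i\le k}\big(\alpha\tau-(\alpha-1)\sigma_i\big)_+^2+\frac{\alpha^2}{\alpha-1}\sum_{i>k}(\sigma_i^2-\tau^2)_+. \tag{19}$$

**Theorem 4.3.** *Let $\mathbb F=\mathbb R$ or $\mathbb C$, and suppose that $\sigma_k>\sigma_{k+1}>0$ and $\rho>\rho_0$. Then (18) has the unique solution*

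$$\tilde X=\sum_{i\le k}\psi_{\tau,t}(\sigma_i)\,u_iv_i^*,\qquad t=\frac{\alpha\tau}{\alpha-1},$$

*where $(\alpha,\tau)$ minimizes $\Lambda$ over $\alpha>1$ and $0\le\tau\le\sigma_{k+1}$. The minimum of $\Lambda$ equals $e(\tilde X)$, and $t>\sigma_k$. In particular, $\tilde X\ne C_k$, but $\tilde X$ and $C_k$ have the same range and null space.*

*Proof.* *Step 1: A formula for $e$.* Let $\operatorname{rank}Y\le k$. By Theorem 3.1,

$$e(Y)=\max_{T\in\mathcal T}\big\{\operatorname{tr}S-2\langle Y,X\rangle+\|Y\|^2:\ \operatorname{tr}S-2\langle C,X\rangle+\|C\|^2\le\rho\big\}.$$

The lift of $C_k$ satisfies the constraint strictly. Convex duality therefore holds, with the dual minimum attained. With $G=\alpha C-Y$, the dual function is

$$\alpha(\rho-\|C\|^2)+\|Y\|^2+\sup_{T\in\mathcal T}\big\{2\langle G,X\rangle-(\alpha-1)\operatorname{tr}S\big\}.$$

The supremum is infinite for $\alpha<1$. It is also infinite for $\alpha=1$, since $Y\ne C$. For $\alpha>1$, put $M=((\alpha-1)I,\,-G)$. Then $\operatorname{tr}(MTM^*)\ge0$ gives

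$$2\langle G,X\rangle-(\alpha-1)\operatorname{tr}S\le\frac{\operatorname{tr}(GPG^*)}{\alpha-1}\le\frac{\|G\|_{(k)}^2}{\alpha-1}.$$

A lift attains this bound by Lemma 2.1(i). Hence

$$e(Y)=\min_{\alpha>1}\left\{\alpha(\rho-\|C\|^2)+\|Y\|^2+\frac{\|\alpha C-Y\|_{(k)}^2}{\alpha-1}\right\}. \tag{20}$$

*Step 2: Reduction to singular values.* For $x\in\mathbb R^k$, set $x_i=0$ for $i>k$ and $Y_x=\sum_ix_iu_iv_i^*$. For $\alpha>1$ and $\theta\ge0$, define

$$\Psi(x,\alpha,\theta)=\alpha(\rho-\|C\|^2)+\|x\|^2+\frac{k\theta^2+\sum_i\big((\alpha\sigma_i-x_i)^2-\theta^2\big)_+}{\alpha-1}.$$

By (5) and (20), we always have $\Psi(x,\alpha,\theta)\ge e(Y_x)$.

Problem (18) has a solution because $e$ is continuous and coercive. Let $Y$ be any solution, and let $\alpha$ attain (20). Put $G=\alpha C-Y$, $\theta=\sigma_k(G)$, and $x_i=\sigma_i(Y)$. Lemma 2.1(ii) gives

$$\sum_i\big(\sigma_i(G)^2-\theta^2\big)_+\ge\sum_i\big((\alpha\sigma_i-x_i)^2-\theta^2\big)_+. \tag{21}$$

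Using equality in (5), we obtain $e(Y)\ge\Psi(x,\alpha,\theta)$. But no value of $\Psi$ is below the optimal value $e(Y)$. Thus $(x,\alpha,\theta)$ minimizes $\Psi$, and (21) is an equality.

*Step 3: The thresholds.* For fixed $\alpha$ and $\theta$, the function $\Psi$ is separable and strictly convex in $x$. Its minimizer is

$$x_i=\min\{\sigma_i,(\alpha\sigma_i-\theta)_+\},\qquad i\le k. \tag{22}$$

After this substitution, the contribution of an index $i\le k$, including one copy of $\theta^2/(\alpha-1)$, is

$$\begin{cases}\alpha\sigma_i^2+\dfrac{\alpha}{\alpha-1}\big(\theta-(\alpha-1)\sigma_i\big)_+^2,&\theta\le\alpha\sigma_i,\\[2mm]\theta^2/(\alpha-1),&\theta\ge\alpha\sigma_i.\end{cases}$$

This is nondecreasing in $\theta$, and strictly increasing beyond $(\alpha-1)\sigma_i$. The terms with $i>k$ vanish for $\theta\ge\alpha\sigma_{k+1}$. At a minimizer, therefore,

$$\theta\le\max\{(\alpha-1)\sigma_k,\ \alpha\sigma_{k+1}\}<\alpha\sigma_k. \tag{23}$$

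Write $\tau=\theta/\alpha$. On the region $\tau<\sigma_k$, the same computation gives $\min_x\Psi=\Lambda(\alpha,\tau)$.

Suppose that $\theta\le(\alpha-1)\sigma_k$. Then the first sum in (19) vanishes together with its gradient; if $\tau=0$, it vanishes on a neighborhood. If $\tau<\sigma_{k+1}$, a small increase of $\tau$ lowers $\Lambda$. If $\tau\ge\sigma_{k+1}$, a small decrease of $\alpha$ lowers $\Lambda$, because $\rho>\rho_0$. Both cases contradict minimality. Hence $\theta>(\alpha-1)\sigma_k$, and (23) yields

$$0<\tau\le\sigma_{k+1}<\sigma_k<t=\theta/(\alpha-1).$$

Equation (22) now reads $x_i=\psi_{\tau,t}(\sigma_i)$. In particular, $0<x_k<\sigma_k$.

*Step 4: The singular vectors.* Let $j>k$ be the number of indices with $\sigma_i\ge\tau$, and let $V_j=(v_1,\dots,v_j)$. The number $\alpha\sigma_i-x_i$ is at least $\theta$ for $i\le j$, and lies in $[0,\theta)$ for $i>j$. From (5) and equality in (21),

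$$\|GV_j\|^2\le\|G\|_{(j)}^2\le\sum_{i\le j}(\alpha\sigma_i-x_i)^2.$$

On the other hand, $\sigma_i(YV_j)\le x_i<\alpha\sigma_i$ for $i\le j$. Lemma 2.1(ii) thus gives

$$\|GV_j\|^2\ge\sum_{i\le j}\big(\alpha\sigma_i-\sigma_i(YV_j)\big)^2\ge\sum_{i\le j}(\alpha\sigma_i-x_i)^2.$$

Both inequalities in the last display must be equalities. The second gives $\|YV_j\|=\|Y\|$, so $Y=YV_jV_j^*$. The first then gives $\langle C,Y\rangle=\sum_i\sigma_ix_i$.

Equal singular values of $C$ have equal coefficients $x_i$, because $\sigma_k>\sigma_{k+1}$. For small $\epsilon>0$, the ordered singular values of $C-\epsilon Y_x$ are therefore $\sigma_i-\epsilon x_i$. By Lemma 2.1(ii),

$$\langle C-\epsilon Y_x,Y\rangle\le\sum_i(\sigma_i-\epsilon x_i)x_i.$$

Thus $\langle Y_x,Y\rangle\ge\|x\|^2$. Since $\|Y\|=\|Y_x\|=\|x\|$, we conclude that $Y=Y_x$.

Every solution of (18) hence lies in the linear space $\{Y_x:x\in\mathbb R^k\}$. All matrices in this space are feasible for (18), and $e$ is strictly convex, so the solution is unique. Finally, any minimizer of $\Lambda$ on the stated region gives a minimizer of $\Psi$ through (22), and therefore gives this solution. ∎

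Computing $\tilde X$ is a convex problem, since $\Psi$ is jointly convex in $x$, $\alpha$, and $\nu=\theta^2/(\alpha-1)$.

**Corollary 4.4.** *In model (1), suppose that $\sigma_n(A)>\sigma_{n+1}(C)>0$. For every $\rho>\sigma_{n+1}(C)^2$, exactly one solvable system $(\tilde A,\tilde b)$ minimizes the worst-case error $e$ among solvable systems. The unique solution of $\tilde Az=\tilde b$ is $\hat z_{\rm TLS}$.*

*Proof.* Interlacing gives $\sigma_n(C)\ge\sigma_n(A)$, so Theorem 4.3 applies. The null space of $\tilde X$ is spanned by $v_{n+1}$. Under the stated condition, this vector is a multiple of $(\hat z_{\rm TLS}^T,-1)^T$ [12]. ∎

## 5. Examples.

Both examples have $m=q=2$ and $k=1$, and all values are exact.

### 5.1. Distinct singular values.

Let $C=\operatorname{diag}(3,2)$ and $\rho=23/3$. Then $s=1$, $\tau=1$, and $t=4$.

| Estimate $Y$ | Matrix | $e(Y)$ |
|---|---|---|
| Chebyshev center | $\operatorname{diag}(8/3,\,4/3)$ | $64/9$ |
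| Data | $\operatorname{diag}(3,2)$ | $23/3$ |
| TLS approximation | $\operatorname{diag}(3,0)$ | $11$ |

For the last row, $\alpha=3$ in (20) gives the upper bound. It is attained at $X=3uu^T$, where $u$ is a real unit vector with $u_1^2=7/18$. For this true matrix, the TLS correction increases the error. Shrinking helps even within rank one: $\alpha=2$ in (20) gives $e(\operatorname{diag}(2,0))\le28/3$.

The feasible *diagonal* matrices form a segment centered at $\operatorname{diag}(3,0)$. Hence the analogue of Theorem 4.1 for sparse vectors is false. The theorem depends on the freedom to rotate singular vectors.

### 5.2. Equal singular values.

Let $C=I$ and $\rho=1+s^2$ with $0<s\le1$. The center is $\frac{1+s}{2}I$, and the squared radius is $(1+s)^2/2$. Since $\operatorname{diag}(0,1+s)$ is feasible, the TLS approximation $\operatorname{diag}(1,0)$ has $e\ge1+(1+s)^2$. The ratio of the two squared errors tends to $4$ as $s\downarrow0$. By the triangle inequality, no feasible estimate can have a larger ratio.

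## 6. Extensions to regularized problems.

We now add a second constraint. Each set below is assumed to be nonempty.

### 6.1. A bound on the solution.

Regularized TLS [11] adds the constraint $\|Lz\|^2\le\eta$ to (1). Suppose that $L$ has full column rank, and put $D=\operatorname{diag}(L^*L,-\eta)$. A unit vector $v$ satisfies $v^*Dv\le0$ exactly when it is a multiple of $(z^T,-1)^T$ with $\|Lz\|^2\le\eta$. With $P=I-vv^*$, the feasible data are therefore described by

$$f_1=\|X-C\|^2-\rho,\qquad f_2=\operatorname{tr}D-\operatorname{tr}(DP).$$

Over $\mathbb C$, Theorem 3.2 gives their exact Chebyshev center. Over $\mathbb R$ we obtain only the enclosing ball of Remark 3.1.

### 6.2. Reduced-rank regression.

Consider the set

$$\{Z:\ \operatorname{rank}Z\le k,\ \|LZ\|^2\le\eta,\ \|AZ-B\|^2\le\rho\},\qquad L^*L+A^*A\succ0.$$

Over $\mathbb C$, problem (8) gives its exact center $\hat Z$. Under strict feasibility, and when the multiplier $\alpha_2$ of the noise constraint is positive, (9) becomes

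$$\hat Zv=p\Big(A^*A+\frac{\alpha_1}{\alpha_2}L^*L-\frac{1-p}{\alpha_2}I\Big)^{-1}A^*Bv.$$

Directions with $p=1$ receive a Tikhonov estimate, as in [4], and directions with $p=0$ are discarded. Over $\mathbb R$, the center is exact if the bound on $LZ$ is omitted and $A$ has full column rank.

### 6.3. A bound on the data.

In the following case, two constraints can be handled exactly in the real domain as well.

**Proposition 6.1.** *Let $\mathbb F=\mathbb R$ and $\Omega=\{X\in\mathrm{FDS}:\|X\|^2\le\eta\}\ne\emptyset$. Then (8) gives the Chebyshev center and squared radius of $\Omega$.*

*Proof.* By orthogonal invariance, assume that $C$ is diagonal. Let $\hat T$ solve (8) with value $r^2$, and put $x_i=\hat X_{ii}$ and $p_i=\hat P_{ii}$. Then $x_i^2\le\hat S_{ii}p_i$. Choose a real $P\in\mathcal P_k$ with diagonal $p$, and let $y_i=x_i/p_i$, with $y_i=0$ when $p_i=0$. The matrix $\operatorname{diag}(y)P$ has rank at most $k$, diagonal $x$, and squared norm at most $\operatorname{tr}\hat S$.

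Its norm can be made arbitrarily large along a continuous path that preserves the diagonal and the rank bound. If it has a nonzero off-diagonal entry, use diagonal similarities. Otherwise, add an off-diagonal entry in a nonzero row, or in any row if the matrix is zero. We thus obtain $X_1$ of rank at most $k$, with diagonal $x$ and $\|X_1\|^2=\operatorname{tr}\hat S$.

Both constraints depend only on the norm and the diagonal. Hence all matrices $JX_1J$, with $J$ a diagonal sign matrix and zero rows appended, lie in $\Omega$. Their squared distance from their average is $\operatorname{tr}\hat S-\|x\|^2\ge r^2$. No ball of radius less than $r$ contains them, so the enclosing ball of Remark 3.1 is minimal. ∎

## 7. Conclusion.

We have found the best worst-case estimate of the noise-free data in the TLS model, with both noise and error measured in the Frobenius norm. It is a firm thresholding of the singular values and costs essentially one SVD. For generic data and every noise bound above the minimal one, the best solvable estimate shrinks the TLS approximation while keeping its solution. The convex hull theorem of section 3 shows that the exact computation of Chebyshev centers under one real or two complex quadratic constraints persists under a rank bound. The exact real center for regularized TLS, and noise bounded in the spectral norm, are not settled here.
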